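\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Delphi}{\textsc{Delphi}}
\newcommand{\SpanCheck}{\textsc{SpanCheck}}

\title{A Span Test Suffices for Sample-Efficient RL\\ with a Few Expert Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits Reinforcement Learning (RL) with resets and an interactive expert whose value function is linear in $d$ known features. Amortila, Jiang, Madeka and Foster showed that their algorithm \Delphi{} matches such an expert to within $\eps$, efficiently, using $O(d\ln(B/\eps))$ expert queries and $\tilde O(d^2H^5AB^4/\eps^4)$ transitions. Their proof combines optimism over a version space, two levels of estimation, and the Eluder dimension. We obtain the guarantee without any of these, and without estimating a value function. The learner plays any action whose temporal difference vector lies approximately in the span of the expert's earlier ones, and asks the expert when there is no such action. The analysis consists of four lemmas of a few lines each, and it lowers the number of queries to $4(d+1)$ at the same exploration cost. The same lemmas also prove the improved guarantee for \Delphi{} itself, with retuned hyperparameters.
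\end{abstract}

\section{Introduction}

Linear value approximation is a basic way to make the cost of reinforcement learning (RL) independent of the number of states. Linearity of a single value function is not enough, however: even with a simulator, a learner may need exponentially many samples \cite{WSG22}. Amortila, Jiang, Madeka and Foster \cite{AJMF22} showed that a little advice removes this obstacle. If the learner can ask for the action of an expert whose value function is linear, then $\tilde O(d)$ queries and polynomial exploration are sufficient.

Their algorithm, \Delphi, maintains a set of plausible parameters, selects the most optimistic one, and searches for a state at which it violates the Bellman equation. The analysis must show that the true parameter stays in the set, that the refuted parameters form an Eluder sequence, and that an unrefuted parameter predicts the value of its own policy. All three steps arise from having guessed a parameter, so we ask:
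\begin{quote}
\emph{Can a learner recognize an action that is as good as the expert's without guessing the expert's value function?}
\end{quote}

Our main result is that it can. The advantage of an action over the expert is a fixed linear function of a vector that the learner can measure, and this function is zero on the expert's own actions. It is therefore zero on their span, which the learner can compute without knowing the function. This leads to an algorithm, \SpanCheck, whose only learned object is one matrix, and to a short proof of the main theorem of \cite{AJMF22}. The only probabilistic result that we quote is Hoeffding's inequality. The proof gives $4(d+1)$ expert queries, with no dependence on the accuracy, the horizon or the parameter norm, and one further paragraph carries it over to \Delphi.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:alg} gives the theorem, the algorithm and the proof, and Sections~\ref{sec:related} and~\ref{sec:conc} discuss earlier work and conclude. The four lemmas are proved in Appendix~\ref{app:proofs}.

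\section{Background \& Problem Setting}\label{sec:setting}

\paragraph{Notation} The concatenation of $u$ and $v$ is $u\oplus v$. Norms are Euclidean, and $\tilde O$ hides logarithmic factors, including those in $1/\delta$.

\paragraph{MDPs, Policies, and Value Functions} We consider an MDP with horizon $H$, $A$ actions, random rewards in $[0,1]$, and start state $s_0$. States record their time step, and the $H$-th transition leads to a terminal state. The expected remaining reward of a possibly randomized policy $\pi$ from state $s$ is $v^\pi(s)$. The learner may abandon an episode and begin a new one.

\paragraph{Function Approximation With an Interactive Expert} The assumptions are those of \cite{AJMF22}.

\begin{assumption}[Interactive expert]\label{ass:expert}
An oracle call at $s$ returns $\pi^\circ(s)$, where $\pi^\circ$ is a deterministic policy that need not be optimal. We write $v^\circ=v^{\pi^\circ}$.
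\end{assumption}

\begin{assumption}[$v^\circ$-linearity]\label{ass:linear}
The learner knows a bound $B$ and features $\phi(s)\in\R^d$ with $\|\phi(s)\|\le1$, equal to zero at the terminal state. Writing $v_\theta(s)=\langle\theta,\phi(s)\rangle$, we have $v^\circ=v_{\theta^\circ}$ for some $\theta^\circ$ with $\|\theta^\circ\|\le B$.
\end{assumption}

\begin{assumption}[Resets]\label{ass:reset}
The learner can undo its most recent transition.
\end{assumption}

A policy $\pi$ is \emph{$\eps$-optimal} if $v^\pi(s_0)\ge v^\circ(s_0)-\eps$. We take $B\ge1$,\footnote{A smaller bound can be replaced by $1$. The same convention is implicit in \cite{AJMF22}, where the factor $(1+2B)^2(1+B^2)$ is reported as $B^4$.} and we take $\eps\le B$ because otherwise every policy is $\eps$-optimal. Throughout, $\theta$ denotes a vector of norm at most $B$.

\section{The \SpanCheck{} algorithm}\label{sec:alg}

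The following is Theorem~3.1 of \cite{AJMF22}, with its $O(d\ln(B/\eps))$ oracle calls reduced to $4(d+1)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:expert}--\ref{ass:reset} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, \SpanCheck{} returns an $\eps$-optimal policy. It makes at most $4(d+1)$ oracle calls, uses $\tilde O(d^2H^5AB^4/\eps^4)$ transitions, and is computationally efficient. The same is true of \Delphi{} with the hyperparameters of Section~\ref{sec:delphi}.
\end{theorem}

\paragraph{Intuition for \SpanCheck} Let $R$ and $S'$ be the reward and next state obtained by playing $a$ at $s$. As in \cite{AJMF22}, the \emph{temporal difference} (TD) vector of $(s,a)$ is
\[
\Delta_{s,a}=\E\big[R\oplus(\phi(S')-\phi(s))\big]\in\R^{d+1}.
\]
Put $w_\theta=1\oplus\theta$ and
\[
\alpha_\theta(s,a)=\langle w_\theta,\Delta_{s,a}\rangle=\E[R+v_\theta(S')]-v_\theta(s).
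\]
Then $\alpha_{\theta^\circ}(s,a)$ is the advantage of $a$ over the expert, and the expert's Bellman equation reads
\begin{equation}\label{eq:bellman}
\alpha_{\theta^\circ}(s,\pi^\circ(s))=0\quad\text{for every non-terminal } s.
\end{equation}
Suppose that TD vectors could be observed exactly, and that we store those of the expert's answers. By \eqref{eq:bellman}, any action whose TD vector is in the span of the stored ones has zero advantage, so playing it loses nothing. If a state has no such action, we call the oracle. Whatever it answers, the span grows, so this happens at most $d$ times. To handle sampling noise, we only need to replace the span by a thin ellipsoid.

\paragraph{The algorithm} The hyperparameters are
\begin{equation}\label{eq:params}
\rho=\frac{16BH}{\eps},\quad T=4(d+1),\quad m=\Big\lceil\rho\ln\frac{2T}{\delta}\Big\rceil,\quad N=TmHA,\quad n=\Big\lceil5T\rho^3\ln\frac{8N}{\delta}\Big\rceil .
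\end{equation}
A \emph{measurement} $\hat\Delta_{s,a}$ is the average of $n$ fresh samples of $R\oplus(\phi(S')-\phi(s))$, each obtained by playing $a$ and resetting. It always satisfies $\|\hat\Delta_{s,a}\|^2\le 1+4=5$. A vector $x\in\R^{d+1}$ is \emph{covered} by $x_1,\dots,x_k$ if
\[
x^\top V^{-1}x\le\rho,\qquad\text{where}\quad V=\rho^{-3}I+\sum_{i\le k}x_ix_i^\top .
\]
The policy $\pi_V$ measures every action at the current state and then plays the first minimizer of $\hat\Delta_{s,a}^\top V^{-1}\hat\Delta_{s,a}$. Like the policy returned by \Delphi, it is a randomized policy that uses resets but never the oracle. A \emph{rollout} consists of the $H$ transitions of an episode that are not undone.

\begin{algorithm}[ht]
\caption{\SpanCheck}
\begin{algorithmic}[1]
\State $V\gets\rho^{-3}I$
\State Begin $m$ new rollouts of $\pi_V$ \Comment{One iteration}\label{line:iter}
\If{they reach a state $s$ at which none of the $A$ measurements is covered}
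  \State Call the oracle at $s$, and let $x$ be the measurement just taken of $(s,\pi^\circ(s))$
  \State $V\gets V+xx^\top$; abandon the rollouts and go to Line~\ref{line:iter} \Comment{Store $x$}
\EndIf
\State \Return $\pi_V$
\end{algorithmic}
\end{algorithm}

\subsection{Proof for \SpanCheck}

There are four parts: measurements are accurate, few vectors are stored, covered actions are safe, and a bad policy soon plays an unsafe action. Here we need the lemmas only for $\theta=\theta^\circ$. We state them for any $\theta$ so that they also apply to \Delphi.

\subsubsection*{Part 1: Concentration}

Let $\eta=B/\sqrt{T\rho^3}$. Since $T\ge8$ and $\rho\ge16$, we have $\eta<0.1B/\rho$. Call a measurement \emph{$\theta$-accurate} if $|\langle w_\theta,\hat\Delta_{s,a}\rangle-\alpha_\theta(s,a)|\le\eta$.

\begin{lemma}[Accuracy]\label{lem:conc}
If $\theta$, $s$ and $a$ are determined before a measurement is taken, then, given the past, it fails to be $\theta$-accurate with probability at most $\delta/(4N)$.
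\end{lemma}

\subsubsection*{Part 2: Iteration bound}

\begin{lemma}[Few uncovered vectors]\label{lem:count}
In any sequence $x_1,\dots,x_T\in\R^{d+1}$ with $\|x_i\|^2\le5$, some vector is covered by its predecessors.
\end{lemma}

\subsubsection*{Part 3: Covered actions are safe}

\begin{lemma}[Extrapolation]\label{lem:cover}
Let $x$ be covered by $x_1,\dots,x_k$, where $k\le T$. If $|\langle w_\theta,x_i\rangle|\le\eta$ for all $i$, then $|\langle w_\theta,x\rangle|\le\sqrt3\,B/\rho$.
\end{lemma}

\subsubsection*{Part 4: Catching bad policies, and the conclusion}

Playing $a$ at $s$ in a rollout is a \emph{$\theta$-mistake} if $\alpha_\theta(s,a)<-\eps/(2H)=-8B/\rho$.

\begin{lemma}[Bad policies make mistakes]\label{lem:mistake}
If $v^\pi(s_0)<v_\theta(s_0)-\eps$, then the probability that $m$ independent rollouts of $\pi$ contain no $\theta$-mistake is at most $\delta/(2T)$.
\end{lemma}

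\begin{proof}[Proof (of Theorem~\ref{thm:main} for \SpanCheck)]
No stored vector is covered by its predecessors. By Lemma~\ref{lem:count}, every run therefore has fewer than $T$ oracle calls, at most $T$ iterations, and at most $N$ measurements. The number of transitions is at most
\[
N(n+1)=\tilde O(d^2HA\rho^4)=\tilde O(d^2H^5AB^4/\eps^4).
\]
The computation is $O(d)$ arithmetic operations per transition, $O(d^2)$ per measurement, and one matrix inversion per iteration.

By Lemma~\ref{lem:conc}, all measurements are $\theta^\circ$-accurate except with probability $\delta/4$. On this event, \eqref{eq:bellman} gives $|\langle w_{\theta^\circ},x\rangle|\le\eta$ for each stored $x$. The rollouts play only actions whose measurements are covered. By Lemma~\ref{lem:cover} these have $|\alpha_{\theta^\circ}(s,a)|\le\sqrt3B/\rho+\eta<8B/\rho$, so no $\theta^\circ$-mistake occurs.

Given the history before an iteration, $\pi_V$ is fixed, and the iteration is an initial segment of $m$ independent rollouts of $\pi_V$. Apply Lemma~\ref{lem:mistake} to each of the at most $T$ iterations. Except with probability $\delta/2$, any policy that completes its $m$ rollouts without a $\theta^\circ$-mistake is $\eps$-optimal. Hence the returned policy is $\eps$-optimal with probability at least $1-\delta$.
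\end{proof}

\subsection{Proof for \Delphi}\label{sec:delphi}

We recall \Delphi{} \cite[Algorithm~1]{AJMF22}, changing only its numerical settings: the numbers of iterations and rollouts, the sample sizes, and the tolerances. In iteration $t=1,\dots,T$, it solves the convex program
\[
\theta_t\in\operatorname{argmax}\big\{v_\theta(s_0):\ \|\theta\|\le B,\ \ |\langle w_\theta,x_i\rangle|\le\eta\ \text{ for all } i<t\big\},
\]
halting if this is infeasible. It then runs $m$ rollouts of the policy that measures every action and plays the first minimizer of $|\langle w_{\theta_t},\hat\Delta_{s,a}\rangle|$. If the minimum exceeds $2B/\rho$ at some $s$, it calls the oracle, takes a fresh measurement $x_t$ of $(s,\pi^\circ(s))$, and moves to the next iteration. If all $m$ rollouts finish, it returns the current policy.

\begin{proof}[Proof (of Theorem~\ref{thm:main} for \Delphi)]
There are at most $T$ oracle calls, $T$ convex programs, and $N(n+1)+Tn$ transitions. We require each measurement of iteration $t$ to be $\theta_t$-accurate, and each $x_t$ to be $\theta^\circ$-accurate as well. These are at most $N+2T\le2N$ conditions, so by Lemma~\ref{lem:conc} they all hold except with probability $\delta/2$. Assume that they do. By \eqref{eq:bellman}, $\theta^\circ$ is always feasible, so $v_{\theta_t}(s_0)\ge v^\circ(s_0)$. If iteration $t$ calls the oracle, then comparing its two measurements of the expert's action gives
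\[
|\langle w_{\theta_t},x_t\rangle|>2B/\rho-2\eta>\sqrt3B/\rho .
\]
By Lemma~\ref{lem:cover} with $\theta=\theta_t$, the vector $x_t$ is not covered by its predecessors. By Lemma~\ref{lem:count} this cannot happen $T$ times, so some iteration $t$ finishes its rollouts. The actions played in them have $|\alpha_{\theta_t}(s,a)|\le2B/\rho+\eta$, so none is a $\theta_t$-mistake. Apply Lemma~\ref{lem:mistake} to each iteration as before. Outside a further event of probability $\delta/2$, the returned policy has value at least $v_{\theta_t}(s_0)-\eps\ge v^\circ(s_0)-\eps$.
\end{proof}

\subsection{Extensions}

\paragraph{Stochastic start state} \SpanCheck{} needs no change if each episode starts from a state drawn from a distribution $\mu_0$. In the definition of $\eps$-optimality and in Lemma~\ref{lem:mistake} and its proof, replace each value at $s_0$ by its mean under $\mu_0$.

\paragraph{Trading queries for samples} Lower the coverage threshold from $\rho$ to $1$, replace $\rho^3$ by $\rho^2$ in $V$, $n$ and $\eta$, and set $T=k(d+1)$ with $k=\lceil4\log_2\rho\rceil\le\rho+1$. The proof of Lemma~\ref{lem:count} now ends in $2^k<1+5k\rho^2$, which is false because $2^k\ge\rho^4$ and $\rho\ge16$. The other lemmas hold with the same proofs, and $\eta\le B/\rho$ is enough to rule out mistakes. \SpanCheck{} then uses $O(d\ln(BH/\eps))$ oracle calls and only $\tilde O(d^2H^4AB^3/\eps^3)$ transitions.

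\section{Related works}\label{sec:related}

The closest work is \cite{AJMF22}, which builds on the TensorPlan algorithm \cite{WAJAJS21}. The TD vectors, their measurement by resets, the orthogonality \eqref{eq:bellman} and the use of test rollouts all come from these papers. The intuition given in \cite{AJMF22} also counts iterations through the linear independence of the expert's TD vectors. Our contribution is to use their span to \emph{choose the actions}. This removes the version space, optimism, the convex program, the refined second measurement and the reduction to the Eluder dimension. In addition, we concentrate one scalar per measurement rather than $d+1$ coordinates, and we bound the chance of missing a mistake rather than estimating a value from the rollouts. In terms of rates, the iteration lemma of \cite{AJMF22} takes the Eluder dimension at scale $\eps/(10H)$, which places a factor $H$ inside the logarithm of the query bound. Theorem~\ref{thm:main} has no such factor. Up to logarithms, it uses $BH/\eps$ times fewer rollouts and $BH/\eps$ times more samples per measurement, so the totals agree.

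On the technical side, the individual tools are standard. Predicting a linear function on the span of known examples, and abstaining elsewhere, is a basic example of ``knows what it knows'' learning \cite{LLW08}, a framework combined with teacher demonstrations in \cite{WHM11}. The ellipsoidal test, with a restart after each added vector, is used for planning in \cite{YHALS22}. There it is applied to state-action features, and the action-values of all policies are assumed to be linear. Lemma~\ref{lem:count} is an instance of the elliptical potential count \cite[Exercise~19.3]{LS20}, stated for general thresholds in \cite{KYJ22}. The same determinant calculation underlies the Eluder dimension bound of \cite{RV13} that \cite{AJMF22} cites, and taking a large threshold is what removes the logarithm. Lemma~\ref{lem:mistake} combines the performance difference identity \cite{KL02} with Angluin's method of testing a hypothesis on random examples \cite{Ang88}. More recently, \cite{VMHCAF26} studied interactive imitation without reward feedback when the expert's action-value function is realizable. Their number of queries is polynomial in $H$ and $1/\eps$.

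\section{Conclusion}\label{sec:conc}

To match an expert with a linear value function, it is enough to stay near the span of the expert's TD vectors. This observation gives a short proof of the guarantee of \cite{AJMF22}, with $4(d+1)$ oracle calls. We have not addressed the gap between this bound and the $\tilde\Omega(\sqrt d)$ lower bound of that paper for learners with polynomial exploration.

\appendix

\section{Proofs of the lemmas}\label{app:proofs}

\subsection{Part 1: Concentration}

Hoeffding's inequality \cite{Hoe63} states that the average of $n$ i.i.d.\ variables lying in an interval of length $\ell$ differs from its mean by more than $\eta$ with probability at most $2\exp(-2n\eta^2/\ell^2)$.

\begin{proof}[Proof (of Lemma~\ref{lem:conc})]
Given the past, $\langle w_\theta,\hat\Delta_{s,a}\rangle$ is the average of $n$ independent copies of $R+v_\theta(S')-v_\theta(s)$. These have mean $\alpha_\theta(s,a)$ and lie in an interval of length $1+2B\le3B$. The failure probability is thus at most $2\exp\big(-2n/(9T\rho^3)\big)\le\delta/(4N)$, by \eqref{eq:params}.
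\end{proof}

\subsection{Part 2: Iteration bound}

\begin{proof}[Proof (of Lemma~\ref{lem:count})]
Let $V_k=\rho^{-3}I+\sum_{i\le k}x_ix_i^\top$, and suppose that no vector is covered by its predecessors. Then $\det V_k/\det V_{k-1}=1+x_k^\top V_{k-1}^{-1}x_k>1+\rho$ for every $k$. The AM--GM inequality for the eigenvalues of $\rho^3V_T$ gives
\[
(1+\rho)^{4(d+1)}<\det(\rho^3V_T)\le\Big(\frac{\operatorname{tr}(\rho^3V_T)}{d+1}\Big)^{d+1}\le(1+20\rho^3)^{d+1}.
\]
This is impossible, since $(1+\rho)^4>1+4\rho^3+\rho^4\ge1+20\rho^3$ for $\rho\ge16$.
\end{proof}

\subsection{Part 3: Covered actions are safe}

\begin{proof}[Proof (of Lemma~\ref{lem:cover})]
By Cauchy--Schwarz and $\|w_\theta\|^2\le1+B^2\le2B^2$,
\[
\langle w_\theta,x\rangle^2\le(x^\top V^{-1}x)(w_\theta^\top Vw_\theta)\le\rho\,(2B^2\rho^{-3}+T\eta^2)=3B^2/\rho^2.\qedhere
\]
\end{proof}

\subsection{Part 4: Catching bad policies}

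\begin{proof}[Proof (of Lemma~\ref{lem:mistake})]
Let $(S_h,a_h)_{h\le H}$ be a rollout of $\pi$, and let $p$ be the probability that it contains a $\theta$-mistake. The sum $\sum_h\alpha_\theta(S_h,a_h)$ is at least $-\eps/2$ when there is no mistake, and is always at least $-2BH$. Since $v_\theta$ vanishes at the terminal state, telescoping gives
\[
-\eps>v^\pi(s_0)-v_\theta(s_0)=\E\sum_{h=1}^H\alpha_\theta(S_h,a_h)\ge-\frac\eps2-2BHp .
\]
Hence $p>\eps/(4BH)>1/\rho$, and $(1-p)^m\le e^{-m/\rho}\le\delta/(2T)$.
\end{proof}

\end{document}
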